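\documentclass[a4paper]{article}
\usepackage[top=1in, bottom=1.25in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{framed}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\begin{document}

\title{Truthful Two-Facility Location: the Optimal Deterministic\\ Additive Error for the Average Cost is $1/8$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study truthful mechanisms without money that place $k$ facilities on $[0,1]$, where every agent pays her distance to the nearest facility. Following Golomb and Tzamos, we evaluate a mechanism by its additive error: the worst-case difference between its average cost and the optimal one. They gave a deterministic two-facility mechanism with error $1/5$ and a randomized $k$-facility mechanism with error $1/(4k-2)$, but no lower bound for this objective.

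We prove that the optimal error of a deterministic truthful mechanism for two facilities is exactly $1/8$. The upper bound holds for every number of agents. The lower bound holds whenever that number is divisible by four, and assumes nothing beyond truthfulness.

For $k\geq 3$ facilities and more than $2k$ agents, we show that every truthful mechanism, even a randomized one, has error $\Omega(1/k)$. We also construct a randomized mechanism with error $(4/27+o(1))/k$.
\end{abstract}

\section{Introduction}

A planner asks $n$ agents where they live on a segment, and then builds $k$ facilities. Each agent uses the nearest facility, and will lie if this shortens her trip. The planner cannot charge money, and looks for a \emph{truthful} mechanism under which the average trip is short.

With one facility, the median report solves the problem optimally. With two, the approximation ratio gives a discouraging answer: on the line, no deterministic truthful mechanism has a ratio below $n-2$ when $n\geq5$ \cite{FT}. However, the optimal cost in the instances behind this bound is tiny. If a town builds two libraries on a long street, its residents may care little that the average walk is ten meters when it could have been one.

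Golomb and Tzamos \cite{GT} proposed to normalize the segment to $[0,1]$ and to measure the \emph{additive} error. They showed that their Fifths mechanism, which builds at the 20th and 80th percentiles of the reports, has an average cost within $1/5$ of the optimum for every $n$. They also gave mechanisms with error $O(1/k)$ for $k$ facilities. All of their lower bounds concern the maximum cost, so it remained unknown how far these guarantees for the average cost can be improved. We answer this question exactly for deterministic two-facility mechanisms, and up to a constant factor for $k\geq3$ facilities.

\subsection{Our Contributions}

All of our results concern the average cost. They are summarized in Figure \ref{fig:results}.

\begin{itemize}
\item Two facilities. Every deterministic truthful mechanism for $n\geq4$ agents has error at least $\lfloor n/4\rfloor/(2n)$, which equals $1/8$ when $4$ divides $n$ (Theorem \ref{thm:twoLB}). We do not assume anonymity, unanimity or continuity. The proof shows that a mechanism which serves two neighboring groups by different facilities must keep doing so along some path on which the groups approach each other, until one facility is wasted.

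We match the bound with the \emph{Eighths} mechanism, whose error is at most $1/8$ for every $n$ (Theorem \ref{thm:twoUB}). It replaces each fixed percentile by one that varies linearly with the position of the facility.

\item Many facilities. For $k\geq3$, every truthful in expectation mechanism has error at least $\frac{1}{72(k+2)}$ for infinitely many $n$, and at least half of that for every $n>2k$ (Theorem \ref{thm:manyLB}). The order $1/k$ obtained in \cite{GT} is therefore optimal, with or without randomization.

The constant can be improved. Our \emph{Random Shift} mechanism is a lottery over deterministic truthful mechanisms with error at most $\frac{4k}{27(k-1)^2}$ (Theorem \ref{thm:manyUB}). For every $k\geq4$ this is below the error $\frac1{4k-2}$ of the paired-equal-cost (PEC) mechanism of \cite{GT}. We do not determine the optimal constant for $k\geq3$.
\end{itemize}

\begin{figure}[ht]
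\begin{framed}
\caption{Additive error for the average cost, in the worst case over the number of agents. The new randomized upper bound improves on PEC for $k\geq4$.}
\label{fig:results}
\centering
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
 & Deterministic, $k=2$ & Randomized, $k\geq3$\\ \hline
Lower bound & $1/8$ (Thm.~\ref{thm:twoLB}) & $\frac{1}{72(k+2)}$ (Thm.~\ref{thm:manyLB})\\ \hline
Upper bound & $1/8$ (Thm.~\ref{thm:twoUB}) & $\frac{4k}{27(k-1)^2}$ (Thm.~\ref{thm:manyUB})\\ \hline
Upper bound in \cite{GT} & $1/5$ (Fifths) & $\frac1{4k-2}$ (PEC)\\ \hline
\end{tabular}
\end{framed}
\end{figure}

\subsection{Related Work}

Moulin \cite{Moulin} characterized truthful single-facility rules in terms of medians with phantom voters. Procaccia and Tennenholtz \cite{PT} initiated the study of approximation ratios for truthful facility location. For two facilities, Lu et al.\ \cite{LSWZ} proved a deterministic lower bound that is linear in $n$, and Fotakis and Tzamos \cite{FT} made it tight by characterizing the mechanisms with bounded ratio. That characterization does not apply here, since a mechanism with small additive error may have unbounded ratio. For example, Eighths has positive cost on the profile $(0,0,0,1)$. From these papers we borrow two elementary tools: co-located agents may be treated as one agent, and an agent who moves towards her facility keeps it.

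With randomization, the two-facility ratio of $4$ in \cite{LSWZ} was recently improved to $11/3$ by Ma and Peng \cite{MP}, and to about $3.519$ on the line by Jia \cite{Jia}. Jia also obtains ratio $6$ for three facilities; see \cite{AMS} for another recent multi-facility mechanism. Such results yield additive guarantees when mixed with PEC (Section \ref{sec:discussion}). For $k\geq4$, however, the existence of a ratio independent of $n$ is left open in \cite{Jia}. Randomized lower bounds for two facilities \cite{LWZ,MP} compare profiles that differ in one report. Our lower bound for $k$ facilities averages this kind of comparison over $\Theta(k)$ places in the same instance.

The closest work is \cite{GT}, and we know of no later work that addresses its bounds for the average cost. Additive errors have also been studied in other models: with mechanisms that may impose a facility on an agent \cite{NST}, with agents who are unsure of their locations \cite{ML}, and with doubly-peaked costs \cite{CJ}.

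The building blocks of our mechanisms are known. Placing each facility by its own percentile was studied by Sui, Boutilier and Sandholm \cite{SBS}. Medians with equally spaced phantoms appear in work on a single facility (e.g., \cite{CPS,ALLW}). Random Shift develops the idea behind PEC, which chooses at random between two shifts of a fixed grid. What is new in our upper bounds is the choice of the phantoms and the analysis.

\section{Model}

A location profile is a vector $\bx=(x_1,\ldots,x_n)\in[0,1]^n$. A \emph{deterministic mechanism} $M$ maps each profile to $k$ facility locations in $[0,1]$, and a \emph{randomized mechanism} maps it to a distribution over such locations. We write $\cost_p(M,\bx)$ for the (expected) distance from a point $p$ to its nearest facility. The mechanism is \emph{truthful} if
\[
\cost_{x_i}(M,\bx)\leq \cost_{x_i}(M,(x_i',\bx_{-i}))
\qquad\text{for all } \bx,\ i \text{ and } x_i'.
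\]
For randomized mechanisms this property is also called \emph{truthfulness in expectation}.

The \emph{average cost} of $M$ is $AC(M,\bx)=\frac1n\sum_i\cost_{x_i}(M,\bx)$, and $AC(OPT,\bx)$ is the least average cost of any $k$ locations. For given $n$ and $k$, the \emph{additive error} of $M$ is
\[
\sigma_M=\sup_{\bx}\,\bigl(AC(M,\bx)-AC(OPT,\bx)\bigr).
\]
We use the notation $z^+=\max\{z,0\}$.

Our lower bounds move blocks of agents together. The following fact from \cite{LSWZ} justifies this.

\begin{observation}\label{obs:blocks}
Let $M$ be truthful. If $\bx'$ is obtained from $\bx$ by changing the reports of some agents who are all located at $p$, then $\cost_p(M,\bx)\leq\cost_p(M,\bx')$.
\end{observation}
\begin{proof}
Change the reports one at a time. Each step is a deviation of an agent located at $p$, so it does not decrease the cost of $p$.
\end{proof}

Both of our mechanisms are assembled from the following rule. Let $F(t)$ be the fraction of reports that are at most $t$, and $F(t^-)$ the fraction that are less than $t$.

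\begin{definition}[Tilted percentile]
For $\rho>0$ and $s\in\R$, let
\[
Q_{\rho,s}(\bx)=\min\{t\in\R:\ t+\rho F(t)\geq s\}.
\]
\end{definition}

The function $t+\rho F(t)$ is strictly increasing and right-continuous. Hence the minimum exists, and
\begin{equation}\label{eq:Q}
Q_{\rho,s}\leq t\iff t+\rho F(t)\geq s,
\qquad
Q_{\rho,s}\geq t\iff t+\rho F(t^-)\leq s.
\end{equation}
In Moulin's terms, $Q_{\rho,s}$ is the median of the reports and the phantoms $s-\rho j/n$, $0\leq j\leq n$.

\begin{observation}\label{obs:truthful}
Suppose that a mechanism places each facility at a tilted percentile with fixed parameters, projected to the nearest point of $[0,1]$. Then it is truthful.
\end{observation}
\begin{proof}
Let $Q$ be one of the tilted percentiles under truthful reports, and let $Q'$ be its value after agent $i$ deviates. If $x_i<Q$, the deviation cannot increase $F(Q^-)$, so $Q'\geq Q$ by \eqref{eq:Q}. If $x_i>Q$, it cannot decrease $F(Q)$, so $Q'\leq Q$. If $x_i=Q$, the agent already has cost zero. The projection is monotone and fixes $x_i$, so no facility gets closer to her.
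\end{proof}

\section{Locating Two Facilities}

\subsection{The Lower Bound}

The obstacle to a lower bound is that an agent may affect a facility that she does not use, and truthfulness says little about how. In particular, the outcome need not be continuous in the reports. We handle this by considering two small moves at a time and showing that at least one of them has the desired effect.

\begin{theorem}\label{thm:twoLB}
Every deterministic truthful mechanism for two facilities and $n\geq4$ agents has an additive error of at least $\lfloor n/4\rfloor/(2n)$ for the average cost. In particular, the error is at least $\frac18$ when $4$ divides $n$.
\end{theorem}

\begin{proof}
Let $q=\lfloor n/4\rfloor$. Divide the agents into fixed blocks $A,B,C$ of sizes $q$, $n-2q$ and $q$. The members of a block always report the same point, and by Observation \ref{obs:blocks} no block gains by misreporting.

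Let $T$ denote the sum of the agents' costs divided by $q$, and let $T^*$ be its optimal value. If members of $A,B,C$ have costs $\alpha,\beta,\gamma$ respectively, then
\begin{equation}\label{eq:T}
T\geq\alpha+2\beta+\gamma .
\end{equation}
Suppose that the theorem fails. Then there is an $\eta>0$ such that
\begin{equation}\label{eq:eta}
T-T^*\leq\tfrac12-\eta\qquad\text{on every profile.}
\end{equation}

For $0\leq a\leq b\leq\frac12$, let $\langle a,b\rangle$ be the profile with $A$ at $a$, $B$ at $b$ and $C$ at $1$. Let $\alpha(a,b)$ and $\beta(a,b)$ be the costs of $a$ and $b$ in this profile, and define its \emph{gap} by
\[
g(a,b)=b-a-\alpha(a,b)-\beta(a,b).
\]
Call the profile \emph{split} if no facility is a nearest facility for both $a$ and $b$. The first lemma shows that the gap is never small and positive.

\begin{lemma}\label{lma:gap}
If $\langle a,b\rangle$ is split then $g(a,b)\geq\eta$. Otherwise $g(a,b)\leq0$.
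\end{lemma}
\begin{proof}
The second statement is the triangle inequality. Suppose that the profile is split, and abbreviate the two costs by $\alpha$ and $\beta$. One facility is at distance $\alpha$ from $a$, and the other is at distance $\beta$ from $b$. Since $\alpha\leq\beta+(b-a)$, both lie at or to the left of $b+\beta$. Hence $\gamma\geq1-b-\beta$.

Facilities at $b$ and $1$ show that $T^*\leq b-a$. By \eqref{eq:T},
\[
T-T^*\geq\alpha+2\beta+(1-b-\beta)-(b-a)=1-b-g(a,b)\geq\tfrac12-g(a,b).
\]
The lemma now follows from \eqref{eq:eta}.
\end{proof}

Let $\delta=\eta/5$. The second lemma brings the two blocks closer while keeping the profile split.

\begin{lemma}\label{lma:step}
If $\langle a,b\rangle$ is split, then at least one of $\langle a,b-\delta\rangle$ and $\langle a+\delta,b\rangle$ is split.
\end{lemma}
\begin{proof}
Write $\alpha=\alpha(a,b)$ and $\beta=\beta(a,b)$. By Lemma \ref{lma:gap} we have $b-a\geq\alpha+\beta+5\delta$, so all the profiles below are defined.

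Suppose that $\langle a,b-\delta\rangle$ is not split, and let $s$ be a facility of this profile that is nearest to both $a$ and $b-\delta$. Here $B$ could report $b$ and pay at most $\beta+\delta$. Therefore $|s-(b-\delta)|\leq\beta+\delta$, which gives
\begin{equation}\label{eq:s}
|s-b|\leq\beta+2\delta
\qquad\text{and hence}\qquad
s\geq a+3\delta .
\end{equation}

We claim that $\langle a+\delta,b-\delta\rangle$ also has a facility at $s$. Let $s'$ be a facility of this profile that is nearest to $a+\delta$. Block $A$ at $a+\delta$ could obtain $s$ by reporting $a$, so
\[
s'\in[\,2a+2\delta-s,\ s\,].
\]
Block $A$ at $a$ has cost $s-a$ and could obtain $s'$ by reporting $a+\delta$, so
\[
s'\notin(\,2a-s,\ s\,).
\]
Together these force $s'=s$.

Now consider $\langle a+\delta,b\rangle$. Block $B$ could obtain $s$ by reporting $b-\delta$, so $\beta(a+\delta,b)\leq\beta+2\delta$ by \eqref{eq:s}. Block $A$ could report $a$, so $\alpha(a+\delta,b)\leq\alpha+\delta$. Consequently
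\[
g(a+\delta,b)\geq g(a,b)-4\delta\geq\delta>0,
\]
and $\langle a+\delta,b\rangle$ is split by Lemma \ref{lma:gap}.
\end{proof}

Starting from a split profile, Lemma \ref{lma:step} would produce an infinite sequence of split profiles along which $b-a$ drops by $\delta$ at every step. This is impossible, so no profile $\langle a,b\rangle$ is split.

Consider the profile with $A,B,C$ at $0,\frac12,1$. Since it is not split, $\alpha+\beta\geq\frac12$. Reflecting the interval and exchanging the roles of $A$ and $C$, the same argument gives $\beta+\gamma\geq\frac12$ on this profile. Thus $T\geq1$ by \eqref{eq:T}, whereas $T^*\leq\frac12$. This contradicts \eqref{eq:eta}.
\end{proof}

\subsection{A Matching Mechanism}

Fifths may ignore almost a fifth of the agents, however far away they are. A tilted percentile ignores fewer agents as their possible distance grows.

\begin{definition}[Eighths mechanism]
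The Eighths mechanism places the two facilities at
\[
u=\min\{t:\ t+2F(t)\geq\tfrac78\}
\qquad\text{and}\qquad
v=\min\{t:\ t+2F(t)\geq\tfrac{17}8\}.
\]
\end{definition}

By \eqref{eq:Q} we have $0\leq u\leq v\leq1$, so no projection is needed. For example, on $(0,\frac12,\frac12,1)$ the mechanism builds at $\frac38$ and $\frac58$. Its average cost there is $\frac14$, and the optimum is $\frac18$.

\begin{theorem}\label{thm:twoUB}
For every number of agents, Eighths is truthful and has an additive error of at most $\frac18$ for the average cost.
\end{theorem}

\begin{proof}
Truthfulness follows from Observation \ref{obs:truthful}. To bound the error, we reduce an arbitrary profile to three weighted points.

Fix a profile, let $w=1-v$, and define
\[
m_L=\frac7{16}-\frac u2,\qquad
m_R=\frac7{16}-\frac w2,\qquad
m_C=1-m_L-m_R=\frac18+\frac{u+w}2 .
\]
By \eqref{eq:Q},
\[
F(u^-)\leq m_L\leq F(u)\qquad\text{and}\qquad F(v^-)\leq1-m_R\leq F(v).
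\]
In particular, all three numbers are nonnegative. Give each agent mass $1/n$, and cut the total mass from left to right into parts of sizes $m_L,m_C,m_R$, dividing an agent between parts when necessary. The inequalities above show that these parts lie in $[0,u]$, $[u,v]$ and $[v,1]$ respectively.

Fix an optimal solution. Let $c(z)$ and $c^*(z)$ be the costs of a point $z$ under Eighths and under this solution. Let $e_L,e_C,e_R$ be the maxima of $c-c^*$ on the three intervals, attained at $z_L\leq z_C\leq z_R$. The error on the profile is at most
\[
\Delta=m_Le_L+m_Ce_C+m_Re_R .
\]
Since $c^*\geq0$, we have
\[
e_L\leq u,\qquad e_C\leq\frac{1-u-w}2,\qquad e_R\leq w .
\]

The point $z_C$ shares a nearest optimal facility with $z_L$ or with $z_R$. The formulas for the masses and the bounds on $e_L,e_C,e_R$ are symmetric under exchanging left with right and $u$ with $w$. We may therefore assume that it shares one with $z_R$. Then
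\[
c^*(z_C)+c^*(z_R)\geq z_R-z_C=(z_R-v)+(v-z_C)\geq c(z_R)+c(z_C),
\]
that is, $e_C+e_R\leq0$. There are two cases.

\begin{itemize}
\item If $m_C\geq m_R$, then $m_Ce_C+m_Re_R\leq(m_C-m_R)e_C$. Substituting $u=\frac38+p$ and $w=\frac38+r$, we get
\begin{align*}
\Delta&\leq m_Lu+(m_C-m_R)\,\frac{1-u-w}2\\
&=\Bigl(\frac14-\frac p2\Bigr)\Bigl(\frac38+p\Bigr)
 +\frac12\Bigl(\frac14+\frac p2+r\Bigr)\Bigl(\frac14-p-r\Bigr)\\
&=\frac18-\frac34\Bigl(p+\frac r2\Bigr)^2-\frac5{16}r^2\ \leq\ \frac18 .
\end{align*}

\item If $m_C<m_R$, then $m_Ce_C+m_Re_R\leq(m_R-m_C)e_R$. Since $m_R-m_C\leq\frac5{16}-w$,
\[
\Delta\leq u\Bigl(\frac7{16}-\frac u2\Bigr)+w\Bigl(\frac5{16}-w\Bigr)
\leq\frac{49}{512}+\frac{25}{1024}=\frac{123}{1024}<\frac18 .
\]
\end{itemize}
In both cases the error is at most $\frac18$.
\end{proof}

\section{Extension to Many Facilities}

We now allow randomization. We first show that an error of order $1/k$ is unavoidable, and then improve the constant achieved by PEC.

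\subsection{The Lower Bound}

For the maximum cost, the lower bound in \cite{GT} places one hard instance in a segment of length $O(1/k)$. That instance contains only an $O(1/k)$ fraction of the agents, so it contributes only $O(1/k^2)$ to the average cost. We need the mechanism to err in many places at once, although it is free to move facilities between those places.

\begin{theorem}\label{thm:manyLB}
Let $k\geq3$, and let $m$ be the integer nearest to $2k/3$. Every truthful in expectation mechanism $M$ for $k$ facilities satisfies
\[
\sigma_M\geq\frac1{72(k+2)}\quad\text{if $3m$ divides $n$},
\qquad
\sigma_M\geq\frac1{144(k+2)}\quad\text{if $n>2k$}.
\]
\end{theorem}

\begin{proof}
Let $r=k-m$. Then $1\leq r<m$, $|m-2r|\leq1$ and $3m\leq2k+1$. In both cases of the theorem, $q=\lfloor n/(3m)\rfloor$ is at least $1$. Stretch the interval to $[0,6m-3]$, form $3m$ blocks of $q$ agents, and put any remaining agents at $0$.

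For each $j\in\{0,\ldots,m-1\}$, two blocks stay at the \emph{anchor} $6j$. A third block is either at its \emph{home} $h_j=6j+2$ or \emph{away} at $6j+3$. For $S\subseteq\{0,\ldots,m-1\}$, let $\bx^S$ be the profile in which exactly the blocks indexed by $S$ are away. Write $D_S(j)=\cost_{h_j}(M,\bx^S)$.

Let $T$ be the sum of the agents' costs divided by $q$. On every profile, the expectation of $T$ under $M$ exceeds its optimal value by at most
\[
E=\frac{n(6m-3)}{q}\,\sigma_M .
\]
The next two lemmas show that, unless $E$ is large, occupied homes are far from the facilities and vacated homes are close to them. In their proofs, $c(z)$ is the distance from $z$ to an arbitrary fixed set of $k$ facilities. Note that $2m-k=m-r$.

\begin{lemma}\label{lma:home}
If $|S|=r$, then $\sum_{j\notin S}D_S(j)\geq2(m-r)-2E$.
\end{lemma}
\begin{proof}
Building at the anchors and at the away blocks shows that the optimal value of $T$ is at most $2(m-r)$.

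Give weight $2$ to each anchor, $\frac32$ to each occupied home, and $1$ to each away block. The weighted cost of these $2m$ points is at most $T+\frac12\sum_{j\notin S}c(h_j)$. It is minimized by facilities located at occupied points, since each facility can be moved to a weighted median of the points that it serves. At least $2m-k$ occupied points then have no facility. For every occupied point, its weight times its distance to the nearest other occupied point is at least $3$. Hence every set of $k$ facilities satisfies
\[
T+\frac12\sum_{j\notin S}c(h_j)\geq3(m-r).
\]
Take expectations and use $\mathbb E[T]\leq2(m-r)+E$.
\end{proof}

\begin{lemma}\label{lma:away}
If $|S|=r+1$, then $\sum_{j\in S}\bigl(D_S(j)-1\bigr)\leq E+1$.
\end{lemma}
\begin{proof}
Building at the anchors and at $r$ of the away blocks shows that the optimal value of $T$ is at most $2(m-r-1)+3=2(m-r)+1$.

For $j\in S$ we have
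\[
c(h_j)-1\leq c(6j)+c(6j+3)-\bigl(c(6j+3)-1\bigr)^+ .
\]
This follows from $c(h_j)\leq c(6j+3)+1$ when $c(6j+3)\leq1$, and from $c(h_j)\leq c(6j)+2$ otherwise. Since each anchor is counted twice in $T$,
\[
T-\sum_{j\in S}\bigl(c(h_j)-1\bigr)
\geq\sum_j c(6j)+\sum_{j\notin S}c(h_j)+\sum_{j\in S}\bigl(c(6j+3)-1\bigr)^+ .
\]
The right side is the sum of the distances from $2m$ sets to their nearest facilities. These sets are the anchors, the occupied homes, and the intervals $[6j+2,6j+4]$ for $j\in S$. Any two of them are at distance at least $2$.

Assign each set to a nearest facility. If a facility receives $p\geq2$ sets, then its distances to the leftmost and the rightmost of them sum to at least $2(p-1)$. The right side is therefore at least $2(2m-k)=2(m-r)$. Take expectations and use $\mathbb E[T]\leq2(m-r)+1+E$.
\end{proof}

Choose a uniformly random set $S$ of size $r$ and a uniformly random $j\notin S$. Then $S\cup\{j\}$ is a uniformly random set of size $r+1$, and $j$ is a uniformly random element of it. By Observation \ref{obs:blocks}, $D_S(j)\leq D_{S\cup\{j\}}(j)$. Averaging and applying the two lemmas, we obtain
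\[
2-\frac{2E}{m-r}\ \leq\ 1+\frac{E+1}{r+1},
\qquad\text{that is,}\qquad
E\geq\frac{r(m-r)}{k+2}.
\]
Since $m\geq2$, we have $8r(m-r)=2m^2-2(m-2r)^2\geq m(2m-1)$. It follows that
\[
\sigma_M\geq\frac{q}{3n(2m-1)}\cdot\frac{m(2m-1)}{8(k+2)}=\frac{3mq}{n}\cdot\frac1{72(k+2)} .
\]
The factor $3mq/n$ is always at least $\frac12$, and equals $1$ when $3m$ divides $n$.
\end{proof}

\subsection{A Randomized Mechanism}

PEC spaces the facilities evenly in length, and a percentile mechanism can space them evenly in population. The next mechanism spaces them evenly in the sum of the two.

\begin{definition}[Random Shift mechanism]
Let $k\geq2$ and $K=k-1$. Draw $\theta$ uniformly from $[-1,1]$. For $j=0,\ldots,K$, place a facility at the point of $[0,1]$ nearest to
\[
\min\Bigl\{t:\ t+F(t)\geq\frac{\theta+2j}{K}\Bigr\}.
\]
\end{definition}

\begin{theorem}\label{thm:manyUB}
For every $k\geq2$ and every number of agents, Random Shift is truthful for each value of $\theta$, and has an additive error of at most $\frac{4k}{27(k-1)^2}$ for the average cost.
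\end{theorem}

\begin{proof}
Truthfulness follows from Observation \ref{obs:truthful}. We first bound the expected cost of a single point, and then bound the error that can be charged to each optimal facility.

Stretch the interval to $[0,K]$, and let $\mu$ be the measure that gives mass $K/n$ to each agent. The total cost with respect to $\mu$ is $K^2$ times the original average cost. Before projection, the facilities are $y_{\theta+2j}$ for $0\leq j\leq K$, where
\[
y_s=\min\{t:\ t+\mu((-\infty,t])\geq s\}.
\]
The point $y_s$ is nondecreasing in $s$ and satisfies $s-K\leq y_s\leq s$. Define
\[
H(x)=\int_0^\infty\Bigl(1-z-\tfrac12\,\mu([x-z,x+z])\Bigr)^+dz .
\]

\begin{lemma}\label{lma:pointCost}
The expected cost of every $x\in[0,K]$ is at most $H(x)$.
\end{lemma}
\begin{proof}
Projection does not increase the cost of $x$, so we ignore it. Adding the facilities $y_{\theta+2j}$ for all other integers $j$ then leaves the cost of $x$ unchanged. Indeed, those with $j<0$ lie at or to the left of $\min\{-1,y_\theta\}$, while $y_\theta\leq1$. Hence none of them is closer to $x$ than $y_\theta$. Similarly, those with $j>K$ lie at or to the right of $\max\{K+1,y_{\theta+2K}\}$, while $y_{\theta+2K}\geq K-1$.

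By \eqref{eq:Q}, the values of $s$ for which $y_s\in[x-z,x+z]$ form an interval of length $\lambda=2z+\mu([x-z,x+z])$. The random set $\theta+2\mathbb Z$ misses this interval with probability $(1-\lambda/2)^+$. This is the probability that the cost of $x$ exceeds $z$, and integration over $z$ completes the proof.
\end{proof}

\begin{lemma}\label{lma:charge}
For every point $o$, we have $\int\bigl(H(x)-|x-o|\bigr)^+d\mu(x)\leq\frac4{27}$.
\end{lemma}
\begin{proof}
Translate the line so that $o=0$, and denote the integral by $\Gamma$. Let $\nu$ be the restriction of $\mu$ to $\{x:H(x)>|x|\}$, and let $Y$ be its total mass. We may assume $Y>0$. Let $[-d',d]$ be the smallest interval containing $0$ and the finite support of $\nu$. We first show that
\begin{equation}\label{eq:width}
d+d'\leq1-Y/4 .
\end{equation}
Let $p=\nu([0,d])$. If $p>0$, then $d$ is in the support of $\nu$, so $d<H(d)\leq\frac12$. For $z\geq d$, the interval $[d-z,d+z]$ contains $[0,d]$. Hence
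\[
d<H(d)\leq d-\frac{d^2}2+\frac12\Bigl(\bigl(1-d-\tfrac p2\bigr)^+\Bigr)^2 ,
\]
which implies $p\leq2-4d$. This also holds when $p=0$, since then $d=0$. In the same way, $\nu([-d',0])\leq2-4d'$. Adding the two bounds gives \eqref{eq:width}.

Let $y=\min\{Y,2\}$. Since $\mu\geq\frac yY\nu$, we have
\[
\mu([x-z,x+z])\geq y-\frac yY\,\nu(\{x':|x-x'|>z\}).
\]
Substituting this into the definition of $H$ yields
\begin{equation}\label{eq:H}
H(x)\leq\frac{(2-y)^2}8+\frac y{2Y}\int|x-x'|\,d\nu(x').
\end{equation}
Put $\tau(t)=\nu((t,\infty))$ for $t\geq0$, and $\tau(t)=\nu((-\infty,t))$ for $t<0$. Then
\[
\int|x|\,d\nu(x)=\int_{-d'}^{d}\tau\,dt,
\qquad
\iint|x-x'|\,d\nu(x)\,d\nu(x')=2\int_{-d'}^{d}\tau(Y-\tau)\,dt .
\]
Integrating \eqref{eq:H} with respect to $\nu$ therefore gives
\begin{equation}\label{eq:Gamma}
\Gamma\leq\frac{Y(2-y)^2}8+\int_{-d'}^{d}\tau\Bigl(y-1-\frac{y\tau}Y\Bigr)dt .
\end{equation}
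The integrand is nonpositive when $y\leq1$, and is always at most $Y(y-1)^2/(4y)$. We combine this with \eqref{eq:width} and \eqref{eq:Gamma}.
\begin{itemize}
\item If $Y\leq1$, then $\Gamma\leq Y(2-Y)^2/8\leq\frac4{27}$, where the maximum is attained at $Y=\frac23$.
\item If $1<Y\leq2$, then
\[
\Gamma\leq\frac{Y(2-Y)^2}8+\frac{(Y-1)^2(4-Y)}{16}
=\frac18-\frac{(Y^2-1)(2-Y)}{16}\leq\frac18 .
\]
\item If $Y>2$, then $\Gamma\leq\frac Y8\bigl(1-\frac Y4\bigr)\leq\frac18$.
\end{itemize}
Since $\frac18<\frac4{27}$, the lemma follows.
\end{proof}

Let $o_1,\ldots,o_k$ be optimal facilities. By Lemmas \ref{lma:pointCost} and \ref{lma:charge}, the expected total cost of the mechanism exceeds the optimum by at most
\[
\int\Bigl(H(x)-\min_i|x-o_i|\Bigr)d\mu(x)
\leq\sum_{i=1}^k\int\bigl(H(x)-|x-o_i|\bigr)^+d\mu(x)\leq\frac{4k}{27}.
\]
Dividing by $K^2$ proves the theorem.
\end{proof}

The constant $4/27$ is tight for this mechanism. Suppose that $3K$ divides $n$. In the stretched interval, put mass $\frac23$ at each of $1,\ldots,K-1$, and put the remaining mass at $0$. The optimal cost is zero. Each of the points $1,\ldots,K-1$ always has a facility within distance $\frac23$, so projection does not affect its cost, whose expectation is exactly $H(x)=\frac29$. The error is thus at least $\frac{4(k-2)}{27(k-1)^2}$.

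\section{Discussion and Open Problems}\label{sec:discussion}

We determined the optimal deterministic error for two facilities, and the order of the optimal error for three or more.

Theorem \ref{thm:twoLB} also shows that randomization strictly helps with two facilities. Under PEC every point has expected cost $\frac1{4k-2}$ \cite{GT}. In the spirit of the BLRC mechanism of \cite{GT}, one can run a truthful mechanism of approximation ratio $R$ with probability $1/R$, and PEC otherwise. This mixture is truthful and has error at most $(1-1/R)/(4k-2)$. For $k=2$, Ma and Peng \cite[Theorem 3.5]{MP} give a truthful in expectation mechanism on the line that builds at reported locations and has $R=\frac{11}3$. The resulting error is at most $\frac4{33}<\frac18$. The optimal randomized error for two facilities remains open.

The leading constants for many facilities are open as well. In the worst case over $n$, the optimal error multiplied by $k$ lies asymptotically between $\frac1{72}$ and $\frac4{27}$ for randomized mechanisms. For deterministic mechanisms it lies between $\frac1{72}$ and $\frac38$, where the upper bound comes from the EPEC mechanism of \cite{GT}. It would be interesting to know whether the argument of Lemma \ref{lma:step} can be applied to many pairs of blocks simultaneously, and whether any deterministic mechanism beats EPEC asymptotically.

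\begin{thebibliography}{99}

\bibitem{ALLW}
Haris Aziz, Alexander Lam, Barton E. Lee, and Toby Walsh.
Strategyproof and proportionally fair facility location.
arXiv:2111.01566, 2021.

\bibitem{AMS}
Haris Aziz, Simon Mackenzie, and Mashbat Suzuki.
Anchoring for truthfulness: The random-anchor volume mechanism for multi-facility location.
arXiv:2608.16550, 2026.

\bibitem{CPS}
Ioannis Caragiannis, Ariel D. Procaccia, and Nisarg Shah.
Truthful univariate estimators.
In \emph{International Conference on Machine Learning}, 2016.

\bibitem{CJ}
Richard Cole and Pranav Jangir.
Facility location with public locations and private doubly-peaked costs.
arXiv:2505.18114, 2025.

\bibitem{FT}
Dimitris Fotakis and Christos Tzamos.
On the power of deterministic mechanisms for facility location games.
\emph{ACM Transactions on Economics and Computation}, 2(4):15, 2014.

\bibitem{GT}
Iddan Golomb and Christos Tzamos.
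Truthful facility location with additive errors.
arXiv:1701.00529, 2017.

\bibitem{Jia}
Jianhao Jia.
Product gap mechanisms for multi-facility location.
arXiv:2608.19633, 2026.

\bibitem{LSWZ}
Pinyan Lu, Xiaorui Sun, Yajun Wang, and Zeyuan Allen Zhu.
Asymptotically optimal strategy-proof mechanisms for two-facility games.
In \emph{ACM Conference on Electronic Commerce}, pages 315--324, 2010.

\bibitem{LWZ}
Pinyan Lu, Yajun Wang, and Yuan Zhou.
Tighter bounds for facility games.
In \emph{Internet and Network Economics}, pages 137--148, 2009.

\bibitem{MP}
Mengfan Ma and Bo Peng.
Breaking the 4-approximation barrier in strategyproof two-facility location.
arXiv:2608.09061, 2026.

\bibitem{ML}
Vijay Menon and Kate Larson.
Mechanism design for locating a facility under partial information.
arXiv:1905.09230, 2019.

\bibitem{Moulin}
Herv\'e Moulin.
On strategy-proofness and single peakedness.
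\emph{Public Choice}, 35(4):437--455, 1980.

\bibitem{NST}
Kobbi Nissim, Rann Smorodinsky, and Moshe Tennenholtz.
Approximately optimal mechanism design via differential privacy.
In \emph{Innovations in Theoretical Computer Science}, pages 203--213, 2012.

\bibitem{PT}
Ariel D. Procaccia and Moshe Tennenholtz.
Approximate mechanism design without money.
In \emph{ACM Conference on Electronic Commerce}, pages 177--186, 2009.

\bibitem{SBS}
Xin Sui, Craig Boutilier, and Tuomas Sandholm.
Analysis and optimization of multi-dimensional percentile mechanisms.
In \emph{International Joint Conference on Artificial Intelligence}, 2013.

\end{thebibliography}

\end{document}
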